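\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\IIc}{\mathtt{II}_{\mathsf c}}
\newcommand{\IIp}{\mathtt{II}_{\mathsf p}}
\newcommand{\MIc}{\mathtt{MI}_{\mathsf c}}
\newcommand{\MIp}{\mathtt{MI}_{\mathsf p}}
\newcommand{\MMc}{\mathtt{MM}^{\mathsf{str}}_{\mathsf c}}
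\newcommand{\MMp}{\mathtt{MM}^{\mathsf{str}}_{\mathsf p}}
\newcommand{\QMM}{\mathtt{QMC}\text{-}\mathtt{MM}_{\mathsf c}}

\title{The Mixture-Weighted Ensemble Kalman Filter Attains the\\ Monte Carlo Rate without Finite Weight Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance weights can correct the bias of the ensemble Kalman filter (EnKF) in nonlinear models. Klebanov, Schillings and Wrischnig studied six weighting schemes and bounded their error by $c_t/\sqrt N$, where $c_t$ contains the variance of the weights. They showed that this variance is finite for two of the schemes, with linear observations and bounded drift.

We remove the variance condition. For a sub-Gaussian signal and a nondegenerate proposal covariance, the current-ensemble scheme with mixture target and mixture proposal has error $O(N^{-1/2})$ for \emph{every measurable} observation function, and so does its quasi-Monte Carlo version. For Lipschitz observation functions, the Monte Carlo version needs only that the signal has moments of all orders, and the standard empirical gain may be used if its limit has full rank. This includes models whose weight variance is infinite for every $N$. For bounded drift and bounded data we also give bounds that are uniform in time.

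All six schemes are consistent in this setting. Three of them attain the Monte Carlo rate. For each of the other three, the exponent of convergence can be arbitrarily small, even in scalar linear--Gaussian models.

\smallskip\noindent\textbf{Keywords.} Data assimilation $\bullet$ Ensemble Kalman filter $\bullet$ Importance sampling $\bullet$ Gaussian mixture $\bullet$ Infinite variance

\smallskip\noindent\textbf{2020 Mathematics Subject Classification.} 60G35 $\bullet$ 65C35 $\bullet$ 65C05 $\bullet$ 62F15
\end{abstract}

\section{Introduction}

In Bayesian filtering one tracks the conditional law $p_t$ of a hidden state $x_t\in\R^d$ given observations $y_1,\dots,y_t$. The state follows a drift $f$ and is seen through an observation function $h$, both perturbed by Gaussian noise. Ensemble methods represent $p_t$ by $N$ particles and alternate a prediction with an analysis. A particle filter carries out the analysis by weighting. The ensemble Kalman filter (EnKF; \cite{Evensen}) moves the particles instead, which avoids degenerate weights but leaves a bias in nonlinear models.

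Klebanov, Schillings and Wrischnig \cite{KSW} combine the two. They regard the EnKF analysis as a draw from a Gaussian mixture and correct it by importance sampling (IS). Target and proposal may be individual components ($\mathtt I$) or whole mixtures ($\mathtt M$), and the proposal may be conditioned on the current ($\mathsf c$) or the previous ($\mathsf p$) ensemble. For the six resulting schemes, their main result \cite[Theorem~6.1]{KSW} bounds the root mean square error over bounded test functions by
\begin{equation}\label{eq:KSW}
D_t\le \frac{c_t}{\sqrt N},\qquad c_t=2\Big(\frac{c_{t-1}}{Z_t}+\sigma_t+1\Big).
\end{equation}
Here $Z_t$ is a normalizing constant and $\sigma_t^2$ is the variance of the weights, scaled to have mean one. They prove that $\sigma_t$ is finite for $\IIp$ and $\MMp$ when $h$ is linear and $f$ is bounded \cite[Theorem~6.3]{KSW}. Current-ensemble schemes, nonlinear $h$, unbounded $f$ and singular proposals are listed as open problems \cite[Section~9]{KSW}.

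The variance condition cannot be verified in that generality. For bounded $h$, such as the arctangent used in the experiments of \cite{KSW}, we have $\sigma_t=\infty$ for every $N$ (Proposition~\ref{prop:infinite}). We show that the Monte Carlo rate holds nevertheless, and determine for which schemes; see Table~\ref{tab:summary}.

\begin{table}[t]
\centering
\caption{Error bounds for a sub-Gaussian signal and a proposal covariance that is bounded below. Theorem~\ref{thm:main} also treats weaker hypotheses. The $\mathsf p$-schemes are defined for linear $h$ only.}
\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Scheme & In \cite{KSW} & Here\\
\midrule
$\MMc$ & conditional on $\sigma_t$ & $N^{-1/2}$ for every measurable $h$\\
$\QMM$ & no bound & $N^{-1/2}$ for every measurable $h$\\
$\IIp,\ \MMp$ & $N^{-1/2}$ for bounded $f$ & $N^{-1/2}$, also for unbounded $f$\\
$\IIc,\ \MIc,\ \MIp$ & conditional on $\sigma_t$ & consistent, no universal algebraic rate\\
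\bottomrule
\end{tabular}
\end{table}

The proof rests on a property of perturbed observations. The EnKF displaces a particle $x$ by $K(y-h(x))$ and adds noise of covariance $KRK^\top$, where $K$ is the gain and $R$ the observation covariance. Measured in units of this noise, the displacement is no longer than the standardized residual $y-h(x)$. Hence the proposal density of a particle, evaluated at its own starting point, is at least a constant times the likelihood there. We combine this fact with a covering argument in position and residual, which needs no regularity of $h$.

\paragraph{Contributions.}
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item \textbf{IS with EnKF mixtures.} We bound a truncated second moment of the mixture weights, with constants that do not involve any smoothness of $h$ (Theorem~\ref{thm:static}).
\item \textbf{Rates without a variance condition.} We prove the optimal rate $N^{-1/2}$ for $\MMc$, $\MMp$, $\IIp$ and the quasi-Monte Carlo scheme $\QMM$, and consistency for the other three schemes (Theorem~\ref{thm:main}). Partial observations are covered once a fixed amount of additive inflation is included in the proposal.
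\item \textbf{Uniformity in time.} For bounded drift, the constant in \eqref{eq:KSW}, which grows exponentially in $t$, can be replaced by one that depends on the horizon only through the size of the data (Theorem~\ref{thm:uniform}).
\item \textbf{Separation of the schemes.} None of $\IIc,\MIc,\MIp$ has an algebraic rate valid for all linear--Gaussian models (Proposition~\ref{prop:slow}). The choice of weights therefore affects the exponent, and not only the constant.
\end{enumerate}

\paragraph{Outline.}
Sections~\ref{sec:related} and~\ref{sec:notation} contain related work and notation. Section~\ref{sec:IS} treats a single analysis step. Section~\ref{sec:schemes} defines the filters, Section~\ref{sec:convergence} gives their convergence analysis, and Section~\ref{sec:conclusion} concludes. Counterexamples and auxiliary results are in the appendices.

\section{Related Work}\label{sec:related}

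In nonlinear problems the large-ensemble limit of the EnKF generally differs from the posterior \cite{ESS}. The weighted EnKF of \cite{Papadakis}, which corresponds to $\IIp$, corrects this, and the current-ensemble mixture appears in \cite{FK}. Weights for continuous-time ensemble Kalman inversion are analyzed in \cite{DLL} under regularity assumptions on the forward map. The closest work is \cite{KSW}, from which we take the schemes, the metric and the decomposition of the error.

Ratios of mixtures are also the weights of the marginal particle filter \cite{Klaas}. Its $L^p$ error bounds in \cite{CJ} assume that the likelihood and the ratio of transition to proposal kernel are bounded above and below. The bounds of \cite{Agapiou,MS} allow unbounded weights with finite second moment, and \cite{DJKW} obtains slower rates for IS when that moment is infinite. For proposals estimated from samples, a standard safeguard is a defensive mixture component \cite{Hesterberg}; see \cite{DP} and the recent error bounds in \cite{AKW}. The EnKF mixture has no such component, and in general it does not converge to its target.

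Several of our tools are classical. Splitting the weights at a level tied to the sample size is used in \cite{CD}. Covering arguments that hold for every underlying measure come from nonparametric regression \cite{DW}. The passage from filter stability to time-uniform bounds follows \cite{DG}. To our knowledge, their application to the EnKF mixture through \eqref{eq:minor} is new, as are the resulting rates.

\section{Notation}\label{sec:notation}

We identify measures with their Lebesgue densities when these exist, and write $\nu(g)=\int g\,d\nu$. The Euclidean norm is $|\cdot|$, and $|z|_Q^2=z^\top Q^{-1}z$ for positive definite $Q$. The Loewner order is $\preceq$. We set $\langle s\rangle=\min\{1,|s|\}$ for real $s$. The letter $C$ denotes finite constants that do not depend on the ensemble size $N\ge2$.

For random probability measures let
\[
D(\mu,\nu)=\sup_{|g|\le1}\E\big[(\mu(g)-\nu(g))^2\big]^{1/2},
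\]
the supremum being over Borel functions. Approximation in $L^1(\E\mu+\E\nu)$ shows that continuous functions give the same value, so this is the metric of \cite{KSW}.

If $\nu,\nu'$ are nonzero finite measures with $\nu'(1)\le1$, and $|g|\le1$, then
\begin{equation}\label{eq:ratio}
\Big|\frac{\nu(g)}{\nu(1)}-\frac{\nu'(g)}{\nu'(1)}\Big|
\le\frac{2}{\nu'(1)}\Big(\big\langle(\nu-\nu')(g)\big\rangle+\big\langle(\nu-\nu')(1)\big\rangle\Big).
\end{equation}
Indeed, the difference on the left has modulus at most $2$, and $\nu'(1)$ times it equals $(\nu-\nu')(g)-\frac{\nu(g)}{\nu(1)}(\nu-\nu')(1)$.

\section{Importance Reweighting with EnKF Mixture Proposals}\label{sec:IS}

The following notion covers all the sampling steps that we need.

\begin{definition}
Let $G\ge1$. A set of $N$ random points with empirical measure $\hat\nu$ is a \emph{$G$-sample} of a probability measure $\nu$ if $\E\hat\nu=\nu$ and $\E[(\hat\nu(\psi)-\nu(\psi))^2]\le G\nu(\psi^2)/N$ for all $\psi\in L^2(\nu)$.
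\end{definition}

Independent points whose laws average to $\nu$ form a $1$-sample. Examples are one draw from each component of an equally weighted mixture, and multinomial, stratified and residual resampling. If $N$ is a power of two, scrambled Sobol' points give unbiased estimates whose variance, for every square-integrable function, is at most a constant $G=G(d)$ times the Monte Carlo variance \cite{Owen98}. Affine scrambling gives the same variance \cite{Matousek,Owen03}. The image of such points under an exact transport to $\nu$, such as that of \cite{KS}, is therefore a $G$-sample.

\begin{lemma}[truncation]\label{lem:trunc}
Let $(z^{(i)})$ be a $G$-sample of a positive density $q$ on some measure space, and let $u$ be integrable. Then
\[
\E\Big\langle\frac1N\sum_{i=1}^N\frac uq(z^{(i)})-\int u\Big\rangle^2\le4G\int\min\Big\{|u|,\frac{u^2}{Nq}\Big\}.
\]
\end{lemma}

\begin{proof}
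Put $u_1=u\one_{\{|u|\le Nq\}}$ and $u_2=u-u_1$, and let $e_1,e_2$ be the corresponding errors. Then $\langle e_1+e_2\rangle^2\le2e_1^2+2|e_2|$. Moreover $\E e_1^2\le G\int u_1^2/(Nq)$ and $\E|e_2|\le2\int|u_2|$.
\end{proof}

\begin{lemma}[displacement and spread]\label{lem:contract}
If $\Sigma$ and $R$ are positive definite and $\Sigma\succeq KRK^\top$, then $|Kw|_\Sigma\le|w|_R$ for all $w$.
\end{lemma}

\begin{proof}
The matrix $F=\Sigma^{-1/2}KR^{1/2}$ satisfies $FF^\top\preceq I$. Apply it to $R^{-1/2}w$.
\end{proof}

For the rest of this section, $\rho$ is a mixture of Gaussians with common positive definite covariance $Q$, and $h\colon\R^d\to\R^m$ is a Borel function. For $y\in\R^m$ define the residual, the likelihood and the unnormalized target by
\[
r(x)=|y-h(x)|_R,\qquad \ell=e^{-r^2/2},\qquad p=\ell\rho .
\]
Let $(\hat x^{(i)})$ be a $G$-sample of $\rho$ with empirical measure $\hat\mu$. The EnKF mixture is
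\[
q=\frac1N\sum_{i=1}^N\cN\big(\hat x^{(i)}+K(y-h(\hat x^{(i)})),\Sigma\big),\qquad\Sigma\succeq KRK^\top,
\]
where $K$ and $\Sigma$ may depend on the sample. Fix $a>0$. Whenever $\Sigma\succeq aI$ and $\det(2\pi\Sigma)^{1/2}\le\Lambda$, Lemma~\ref{lem:contract} and the triangle inequality give
\begin{equation}\label{eq:minor}
Nq(z)\ge\frac{S(z)}\Lambda,\qquad
S(z):=\sum_{i=1}^N\exp\Big(-\frac12\Big(r(\hat x^{(i)})+\frac{|z-\hat x^{(i)}|}{\sqrt a}\Big)^2\Big).
\end{equation}
The function $S$ does not involve the gain. In view of Lemma~\ref{lem:trunc}, the quantity to estimate is
\[
\cT(g)=\E\int\min\{p|g|,\ p^2g^2/S\}.
\]

\begin{theorem}\label{thm:static}
The following bounds hold, with constants that depend only on $d,Q,a,G$ and the parameters named in each item.
\begin{enumerate}[label=(\roman*)]
\item For $s>0$, we have $\cT(1)\le CN^{-s/(s+d)}\rho(1+|x|^s)$.
\item Let $\alpha,b>0$. If $\rho(|x|\le b,\ r\le b)\ge\frac12$, then $\cT(1)\le CN^{-1}\rho(e^{\alpha|x|^2})$.
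\item Let $L>0$ and suppose that $|h(x)-h(z)|_R\le L(1+|x-z|)$ for all $x,z$. Suppose also that $\rho=N^{-1}\sum_i\cN(c_i,Q)$ and that the $\hat x^{(i)}\sim\cN(c_i,Q)$ are independent. Then there is a constant $s\ge2$ such that $\cT(g)\le CN^{-1}\rho\big((1+|x|+|g|)^s\big)$ for every Borel function $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\cT(g)\le\rho(|g|)$, we may assume that $N$ exceeds any given constant.

\emph{A bound for Gaussian mixtures.} Let $\phi$ be the density of $\cN(0,Q)$ and $\mathbb B(z)=\{x:|x-z|_Q\le1\}$. Integrating $\phi(w+v)+\phi(w-v)\ge2\phi(w)e^{-|v|_Q^2/2}$ over $v\in\mathbb B(0)$ gives a constant $c_*>0$ with
\begin{equation}\label{eq:ball}
\cN(c,Q)(\mathbb B(z))\ge c_*\phi(z-c)\qquad\text{for all }c,z.
\end{equation}
Partition $\R^d$ into the unit lattice cubes $U$. By \eqref{eq:ball}, $\sup_U\rho\le\rho(U+\mathbb B(0))/c_*$. The enlarged cubes have bounded overlap and a common diameter $\delta_0$. Hence, for $u\ge0$,
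\begin{equation}\label{eq:sup}
\sum_{U\text{ meeting }\{|x|\ge u\}}\sup_U\rho\le C\rho(|x|\ge u-\delta_0).
\end{equation}

\emph{Cells in position and residual.} For $j\in\mathbb N_0$ let $A_{U,j}=\{x\in U:j\le r(x)<j+1\}$, and discard the cells with $\rho$-measure zero. Call a cell $A$ \emph{deficient} if $\hat\mu(A)<\rho(A)/2$, and let $B$ be the union of the deficient cells. For $A=A_{U,j}$, Chebyshev's inequality and the definition of $p$ give
\begin{equation}\label{eq:cell}
\rho(A)\Prob(A\text{ is deficient})\le\frac{4G}N,\qquad
\int_Ap\le e^{-j^2/2}\rho(A),\qquad
\int_Ap^2\le e^{-j^2}\rho(A)\sup_U\rho .
\end{equation}
If $A$ is not deficient, then $S\ge\frac N2\rho(A)\exp(-\frac12(j+1+\sqrt{d/a})^2)$ on $A$. The factor $\rho(A)$ cancels, and \eqref{eq:sup} with $u=0$ yields
\begin{equation}\label{eq:good}
\int_{B^c}\frac{p^2}S\le\frac2N\sum_U\sup_U\rho\ \sum_{j\ge0}e^{-j^2+(j+1+\sqrt{d/a})^2/2}\le\frac CN .
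\end{equation}
For (i) and (ii) it remains to integrate over $B$. Summing \eqref{eq:cell} over the cells gives
\begin{align}
\E\int_{B\cap\{|x|\le u,\ r\ge j_0\}}p&\le\frac CNu^de^{-j_0^2/2}&&(u\ge1,\ j_0\in\mathbb N_0),\label{eq:bad1}\\
\E\int_{B\cap\{|x|\ge u\}}p^2&\le\frac CN\rho(|x|\ge u-\delta_0)&&(u\ge0).\label{eq:bad2}
\end{align}

\emph{Proof of (i).} By \eqref{eq:good}, \eqref{eq:bad1} with $j_0=0$, and Markov's inequality, $\cT(1)\le Cu^d/N+u^{-s}\rho(|x|^s)$. Take $u=N^{1/(s+d)}$.

\emph{Proof of (ii).} Put
\[
M=\rho(e^{\alpha|x|^2})\ge1,\quad n=\sqrt{\log N},\quad u=n/\sqrt\alpha,\quad\varepsilon=\sqrt{\alpha a/20},\quad j_0=\lceil\varepsilon n\rceil .
\]
We cover $B$ by four regions and show that each contributes at most $CM/N$.

First, the region $\{|x|>u\}$ has $\rho$-measure at most $M/N$.

Second, by \eqref{eq:bad1}, the region $\{|x|\le u,\ r\ge j_0\}$ contributes at most $Cn^de^{-\varepsilon^2n^2/2}/N\le C/N$.

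Third, consider $\{|x|\le\sqrt a\,n\}$. Outside an event of probability at most $16G/N$, at least $N/4$ particles lie in $\{|x|\le b,\ r\le b\}$. The exceptional event contributes at most $16G/N$, because $\int p\le1$. Outside it, for large $N$,
\[
S\ge\tfrac14\exp\big(n^2-\tfrac12(n+b+b/\sqrt a)^2\big)\ge1
\]
on this region. Its contribution is then at most $C/N$, by \eqref{eq:bad2} with radius zero.

The fourth region is $\{\sqrt a\,n<|x|\le u,\ r<j_0\}$. Partition it into Borel sets $W_1,\dots,W_k$ of diameter at most $\varepsilon\sqrt a\,n$. Since $u/n$ is constant, we can do so with $k\le C$. Chebyshev's inequality gives $\rho(W_l)\Prob(\hat\mu(W_l)=0)\le G/N$, so the sets without a particle contribute at most $kG/N$. On a set that contains a particle, $S\ge\exp(-\frac12(j_0+\varepsilon n)^2)\ge e^{-5\varepsilon^2n^2}$ for large $N$. By \eqref{eq:bad2}, these sets contribute at most
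\[
\frac CNe^{5\varepsilon^2n^2}\rho\big(|x|\ge\tfrac12\sqrt a\,n\big)\le\frac{CM}Ne^{(5\varepsilon^2-\alpha a/4)n^2}=\frac{CM}N .
\]

\emph{Proof of (iii).} Now $r(\hat x^{(i)})\le r(z)+L+L|z-\hat x^{(i)}|$. Two applications of $\frac12(v+w)^2\le v^2+w^2$ give a constant $\gamma\ge1$ with
\[
S(z)\ge C^{-1}\ell(z)^2S_0(z),\qquad S_0(z)=\sum_ie^{-\gamma|z-\hat x^{(i)}|_Q^2}.
\]
The integrand of $\cT(g)$ is thus at most $\min\{\rho|g|,\ C\rho^2g^2/S_0\}$.

Fix $z$, put $\xi=N\rho(z)$, and let $n_v$ count the particles within $|\cdot|_Q$-distance $v$ of $z$. By \eqref{eq:ball}, $\E n_1\ge c_*\xi$. Independence and Chernoff's bound give
\[
\Prob(n_1=0)\le e^{-c_*\xi},\qquad\Prob(n_1<c_*\xi/2)\le e^{-c_*\xi/8}.
\]
Let $u^2=\log N/(2\gamma)$, with $N$ so large that $u\ge2$, and let $\varepsilon=1/(64\gamma)$. We claim that
\begin{equation}\label{eq:hole}
\xi\,\Prob(n_u=0)\le Ce^{-u^2/32}=CN^{-\varepsilon}.
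\end{equation}
Suppose first that $|c_i-z|_Q\le u/2$ for some $i$. Then $\Prob(n_u=0)\le\Prob(|\hat x^{(i)}-c_i|_Q>u/2)\le2^{d/2}e^{-u^2/16}$. The geometric mean of this bound and $e^{-c_*\xi}$ gives \eqref{eq:hole}. Otherwise, for each $i$, let $z_i$ be the point of the segment from $z$ to $c_i$ with $|z_i-z|_Q=u/2$. The ball $\mathbb B(z_i)$ lies within distance $u$ of $z$, and $|z_i-c_i|_Q^2\le|z-c_i|_Q^2-u^2/4$. Hence \eqref{eq:ball} gives $\E n_u\ge c_*e^{u^2/8}\xi$. So $\Prob(n_u=0)\le\exp(-c_*e^{u^2/8}\xi)$, and \eqref{eq:hole} follows again.

We distinguish three cases. If $n_1\ge c_*\xi/2$, then $\rho^2/S_0\le C\rho/N$. If $n_1<c_*\xi/2$ and $n_u\ge1$, then $S_0\ge N^{-1/2}$ and $\rho^2/S_0\le\xi^2N^{-3/2}$; this case has probability at most $e^{-c_*\xi/8}$. If $n_u=0$, we use the bound $\rho|g|=\xi|g|/N$ and \eqref{eq:hole}. With $V(z)=1+|z|+|g(z)|$, the expected integrand is therefore at most
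\[
C\rho g^2/N+CV^2N^{-1-\varepsilon}.
\]
Let $\delta=\varepsilon/(d+2)$. The set $\{V\le N^\delta\}$ has volume at most $CN^{d\delta}$, so it contributes at most $C(\rho(g^2)+1)/N$. Its complement contributes at most $\rho(|g|\one_{\{V>N^\delta\}})\le\rho(V^{1+1/\delta})/N$. Take $s=1+1/\delta$.
\end{proof}

\begin{remark}
Let $K$ and $\Sigma\succ0$ be deterministic, so that $\bar q=\E q$ is the mean-field analysis law. The computation \eqref{eq:good}, with $\rho$ in place of $\hat\mu$, gives $\int p^2/\bar q\le C(d,Q,\Sigma)$. The posterior thus has finite $\chi^2$-divergence from $\bar q$, whatever the observation function.
\end{remark}

\section{The Filtering Problem and the Weighted EnKF Schemes}\label{sec:schemes}

Let $f\colon\R^d\to\R^d$ and $h\colon\R^d\to\R^m$ be Borel functions and let $Q,R$ be positive definite. The model is
\[
x_0\sim p_0,\qquad x_t=f(x_{t-1})+\eta_t,\qquad y_t=h(x_t)+\epsilon_t,
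\]
with independent noises $\eta_t\sim\cN(0,Q)$ and $\epsilon_t\sim\cN(0,R)$. The observations $y_1,\dots,y_T$ are fixed. Put $P(x,\cdot)=\cN(f(x),Q)$ and $\ell_t=\exp(-\frac12|y_t-h|_R^2)$. The prior, the filtering distribution and the unconditional law of the signal are
\[
\pi_t=p_{t-1}P,\qquad p_t=\ell_t\pi_t/Z_t,\qquad\lambda_t=p_0P^t,
\]
where $Z_t=\pi_t(\ell_t)\in(0,1]$. Since $\ell_t\le1$, both $\pi_t$ and $p_t$ are bounded by a multiple of $\lambda_t$.

\subsection{The Schemes}

Start from the empirical measure $\mu_0$ of $N$ independent draws from $p_0$. Given $\mu_{t-1}=N^{-1}\sum_i\delta_{x_{t-1}^{(i)}}$, put $\rho_t=\mu_{t-1}P$ and proceed as follows.

\paragraph{Prediction.} Draw $\hat x_t^{(i)}\sim P(x_{t-1}^{(i)},\cdot)$ independently. Their empirical measure is $\hat\mu_t$.

\paragraph{Analysis.} Compute a gain $K_t$ from the ensembles. The two standard choices are
\[
K_t^{\mathsf c}=\hat C_t^{xh}(\hat C_t^{hh}+R)^{-1},\qquad
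K_t^{\mathsf p}=\hat C_t^{\mathsf p}H^\top(H\hat C_t^{\mathsf p}H^\top+R)^{-1}\quad\text{if }h(x)=Hx.
\]
Here $\hat C_t^{xx},\hat C_t^{xh},\hat C_t^{hh}$ are the blocks of the sample covariance of the pairs $(\hat x_t^{(i)},h(\hat x_t^{(i)}))$, and $\hat C_t^{\mathsf p}$ is $Q$ plus the sample covariance of the $f(x_{t-1}^{(i)})$. Draw $\tilde x_t^{(i)}\sim q_t^{(i)}=\cN(m_t^{(i)},\Sigma_t)$ independently. The $\mathsf c$-schemes use
\[
m_t^{(i)}=\hat x_t^{(i)}+K_t\big(y_t-h(\hat x_t^{(i)})\big),\qquad\Sigma_t=K_tRK_t^\top+J .
\]
The $\mathsf p$-schemes require $h(x)=Hx$ and use $K_t=K_t^{\mathsf p}$,
\[
m_t^{(i)}=f(x_{t-1}^{(i)})+K_t\big(y_t-Hf(x_{t-1}^{(i)})\big),\qquad\Sigma_t=(I-K_tH)Q(I-K_tH)^\top+K_tRK_t^\top .
\]
In the latter the forecast noise is part of $q_t^{(i)}$, and $\hat\mu_t$ is only an auxiliary draw.

The matrix $J\succeq0$ is fixed, and $J=0$ gives the proposals of \cite{KSW}. A positive definite $J$ adds independent noise to each particle, as in additive inflation \cite{WH}. This leaves the target unchanged and makes the proposals nonsingular even when $m<d$.

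\paragraph{Weights.} Put $q_t^{\mathsf{mix}}=N^{-1}\sum_iq_t^{(i)}$ and $v_t^{(i)}=(\check p_t^{(i)}/\check q_t^{(i)})(\tilde x_t^{(i)})$, where the pair $(\check p_t^{(i)},\check q_t^{(i)})$ is
\[
\mathtt{II}:\ \big(\ell_tP(x_{t-1}^{(i)},\cdot),\,q_t^{(i)}\big),\qquad
\mathtt{MI}:\ \big(\ell_t\rho_t,\,q_t^{(i)}\big),\qquad
\mathtt{MM}^{\mathsf{str}}:\ \big(\ell_t\rho_t,\,q_t^{\mathsf{mix}}\big).
\]
If $\Sigma_t$ is singular, set $v_t^{(i)}=1$. Define $\nu_t=N^{-1}\sum_iv_t^{(i)}\delta_{\tilde x_t^{(i)}}$ and $\tilde\mu_t=\nu_t/\nu_t(1)$.

\paragraph{Resampling.} Let $\mu_t$ be the empirical measure of a $G$-sample of $\tilde\mu_t$, obtained for instance by multinomial, stratified or residual resampling. Systematic resampling is discussed in Remark~\ref{rem:systematic}.

\medskip
The scheme $\QMM$ \cite[Algorithm~4]{KSW} has the weights of $\MMc$. Its three ensembles are independently scrambled Sobol' sets transported to $p_0$, $\rho_t$ and $q_t^{\mathsf{mix}}$, and it takes $\mu_t=\tilde\mu_t$. For this scheme $N$ is a power of two, and we use only that the ensembles are conditionally $G$-samples.

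We write $\cF_t$ for the history up to the end of cycle $t$, and $\hat\cF_t$ for the history up to the prediction in cycle $t$. The error is $D_t=D(\mu_t,p_t)$.

\subsection{Properties of the Gain}

Any $\hat\cF_t$-measurable gain may be used in the $\mathsf c$-schemes, provided that it is \emph{admissible}: for some constant $\kappa$,
\begin{equation}\label{eq:admissible}
\tr\Sigma_t\le\kappa\big(1+\rho_t(|x|^2)+\hat\mu_t(|x|^2)\big).
\end{equation}

\begin{lemma}\label{lem:gain}
\begin{enumerate}[label=(\roman*)]
\item $K_t^{\mathsf c}R(K_t^{\mathsf c})^\top\preceq\hat C_t^{xx}$.
\item If $K=\hat CH^\top(H\hat CH^\top+R)^{-1}$ with $\hat C\succeq0$, then $KRK^\top\preceq\hat C$. If also $\hat C\succeq Q$ and $H$ is injective, the eigenvalues of $KRK^\top$ lie in a compact subset of $(0,\infty)$ that depends only on $H,Q,R$.
\item For the $\mathsf p$-schemes, $(Q^{-1}+H^\top R^{-1}H)^{-1}\preceq\Sigma_t\preceq\hat C_t^{\mathsf p}$, and
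\begin{equation}\label{eq:pweight}
\ell_tP(x_{t-1}^{(i)},\cdot)\le(\det\Sigma_t/\det Q)^{1/2}\,q_t^{(i)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The left side is at most $\hat C_t^{xh}(\hat C_t^{hh}+R)^{-1}(\hat C_t^{xh})^\top$. This is at most $\hat C_t^{xx}$, since a Schur complement of a positive semidefinite matrix is positive semidefinite.

(ii) The first claim follows from
\begin{equation}\label{eq:joseph}
(I-KH)\hat C(I-KH)^\top+KRK^\top=\hat C-\hat CH^\top(H\hat CH^\top+R)^{-1}H\hat C\preceq\hat C .
\end{equation}
For the second, put $M=H^\top R^{-1}H\succ0$ and $F=(\hat C^{-1}+M)^{-1}$. Then $K=FH^\top R^{-1}$, so $KRK^\top=FMF$, and $(Q^{-1}+M)^{-1}\preceq F\preceq M^{-1}$.

(iii) The upper bound follows from \eqref{eq:joseph} and $Q\preceq\hat C_t^{\mathsf p}$. The block matrix $[\,I-K_tH,\ -K_t\,]$ maps $(u,-Hu)$ to $u$, so it has full row rank and $\Sigma_t\succ0$. Lemma~\ref{lem:contract}, applied to this matrix and $\operatorname{diag}(Q,R)$, gives
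\[
|(I-K_tH)u-K_tw|_{\Sigma_t}^2\le|u|_Q^2+|w|_R^2 .
\]
Taking $w=-Hu$ proves the lower bound. Taking $u=x-f(x_{t-1}^{(i)})$ and $w=y_t-Hx$ turns the left side into $|x-m_t^{(i)}|_{\Sigma_t}^2$, which proves \eqref{eq:pweight}.
\end{proof}

Inequality \eqref{eq:pweight} is contained in \cite[Theorem~6.3]{KSW}, where it has a different proof.

Since $\tr\hat C_t^{xx}\le2\hat\mu_t(|x|^2)$, the gain $K_t^{\mathsf c}$ is always admissible. For linear $h$, so are its versions with a fixed positive semidefinite localization matrix or a bounded inflation factor. For the six schemes that resample, $\tr\hat C_t^{\mathsf p}\le2\rho_t(|x|^2)$, so $K_t^{\mathsf p}$ is admissible too. If $H$ is injective, $K_t^{\mathsf p}$ is also admissible for $\QMM$.

\section{Convergence Analysis}\label{sec:convergence}

Our hypothesis on the signal is
\begin{enumerate}[leftmargin=3.5em]
\item[(M)] $\lambda_t(|x|^k)<\infty$ for all $k\in\mathbb N$ and $t=1,\dots,T$.
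\end{enumerate}
We call the signal \emph{sub-Gaussian} if $\lambda_t(e^{\alpha|x|^2})<\infty$ for some $\alpha>0$ and $t=1,\dots,T$. This holds if $f$ is bounded, or if $f$ grows at most linearly and $p_0$ is Gaussian. To keep the proposals from degenerating, we assume one of the following for $t=1,\dots,T$.
\begin{enumerate}[leftmargin=3.5em]
\item[(N1)] $\Sigma_t\succeq aI$ almost surely, for some $a>0$ independent of $N$.
\item[(N2)] $K_t=K_t^{\mathsf c}$, the function $h$ has moments of all orders under $\lambda_t$, and $\operatorname{Cov}_{\pi_t}[x,h(x)]$ has rank $d$.
\end{enumerate}
Condition (N1) holds whenever $J\succ0$. By Lemma~\ref{lem:gain} it also holds for all $\mathsf p$-schemes, and for $\mathsf c$-schemes with $J=0$, gain $K_t^{\mathsf p}$ and injective $H$. Condition (N2) covers nonlinear $h$ with $J=0$. Its rank requirement says precisely that the limiting proposals have densities.

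\begin{theorem}\label{thm:main}
Let $f$ and $h$ be Borel functions and let the gain be admissible. Assume \textup{(M)} and one of \textup{(N1)}, \textup{(N2)}. There are finite constants $c_t$, independent of $N$, such that
\[
D_t\le\frac{c_t}{\sqrt N},\qquad t=0,\dots,T,
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item for $\IIp$ and $\MMp$;
\item for $\MMc$, if $|h(x)-h(z)|_R\le L(1+|x-z|)$ for some $L$ and all $x,z$;
\item for $\MMc$ and $\QMM$, with no regularity of $h$, if either $f$ is bounded, or the signal is sub-Gaussian and \textup{(N1)} holds.
\end{enumerate}
Moreover, without the additional conditions in \textup{(b)} and \textup{(c)}:
\begin{enumerate}[label=(\alph*),start=4]
\item $\MMc$ and $\QMM$ satisfy $D_t=O(N^{-\theta/2})$ for every $\theta\in(0,1)$;
\item $\IIc$, $\MIc$ and $\MIp$ satisfy $D_t\to0$ as $N\to\infty$.
\end{enumerate}
The same conclusions hold for $D(\tilde\mu_t,p_t)$.
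\end{theorem}

\begin{proof}
Call a sequence \emph{negligible} if it is $O(N^{-1})$ in cases (a)--(c), $O(N^{-\theta})$ in case (d), and $o(1)$ in case (e). Write $X\rightsquigarrow x$ if $\Prob(|X-x|>\eta)$ is negligible for every $\eta>0$. This relation is preserved by functions of finitely many variables that are continuous at the limit.

Let $\cL_t$ be the algebra of Borel functions with moments of all orders under $\lambda_t$. By Jensen's inequality, $P$ maps $\cL_t$ into $\cL_{t-1}$, where we set $Pg=0$ on the $\lambda_{t-1}$-null set on which the integral diverges. We say that we are in \emph{situation (U)} if (N1) fails and $f$ is unbounded. This can occur only in (b), (d) and (e).

We prove the following statements by induction on $t$.
\begin{enumerate}[label=(I\arabic*),leftmargin=3.5em]
\item There is $\Omega_t\in\cF_t$ such that $\Prob(\Omega_t^c)$ is negligible and $\E[\one_{\Omega_t}\mu_t(\psi)]\le C\lambda_t(\psi)$ for all Borel $\psi\ge0$.
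\item $D_t^2$ is negligible.
\item In situation (U), $\mu_t(g)\rightsquigarrow p_t(g)$ for every $g\in\cL_t$.
\end{enumerate}
At $t=0$ they hold with $\Omega_0$ the whole space, because $\mu_0$ comes from a $G$-sample. Suppose that they hold at $t-1$. Decompose
\begin{equation}\label{eq:decomp}
\nu_t(g)-\pi_t(\ell_tg)=X_t(g)+(\mu_{t-1}-p_{t-1})\big(P(\ell_tg)\big),\qquad X_t(g):=\nu_t(g)-\rho_t(\ell_tg).
\end{equation}
Lemma~\ref{lem:event} provides an event $E_t\in\hat\cF_t$, contained in $\Omega_{t-1}\cap\{\Sigma_t\succ0\}$, whose complement has negligible probability. Lemma~\ref{lem:ISerror} shows that $\Delta_t^2:=\sup_{|g|\le1}\E[\one_{E_t}\langle X_t(g)\rangle^2]$ is negligible. By \eqref{eq:ratio} and \eqref{eq:decomp},
\begin{equation}\label{eq:recursion}
D(\tilde\mu_t,p_t)\le\frac4{Z_t}(D_{t-1}+\Delta_t)+2\Prob(E_t^c)^{1/2}.
\end{equation}
Since $D(\mu_t,\tilde\mu_t)\le\sqrt{G/N}$, this proves (I2).

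Let $\Omega_t=E_t\cap\{\nu_t(1)\ge Z_t/2\}$. By \eqref{eq:decomp} with $g=1$ and Markov's inequality, $\Prob(\Omega_t^c)$ is negligible. Resampling and unnormalized IS are conditionally unbiased, so for $\psi\ge0$,
\begin{equation}\label{eq:domination}
\E[\one_{\Omega_t}\mu_t(\psi)]=\E[\one_{\Omega_t}\tilde\mu_t(\psi)]\le\frac2{Z_t}\E[\one_{E_t}\nu_t(\psi)]\le\frac2{Z_t}\E[\one_{\Omega_{t-1}}\mu_{t-1}(P\psi)]\le C\lambda_t(\psi).
\end{equation}
This proves (I1).

Finally, in situation (U), let $g\in\cL_t$. Lemma~\ref{lem:ISerror} gives $X_t(g)\rightsquigarrow0$. With \eqref{eq:decomp} and (I3) at time $t-1$, we obtain $\nu_t(g)\rightsquigarrow\pi_t(\ell_tg)$, and hence $\tilde\mu_t(g)\rightsquigarrow p_t(g)$. By \eqref{eq:domination}, the resampling error satisfies $\E[\one_{\Omega_t}(\mu_t(g)-\tilde\mu_t(g))^2]\le C\lambda_t(g^2)/N$. This proves (I3).
\end{proof}

\begin{remark}[optimality]
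For $t\ge1$, every random probability measure $\mu$ with at most $N$ atoms and no other mass satisfies $D(\mu,p_t)\ge1/(2\sqrt N)$. The argument is Bakhvalov's \cite{Bakhvalov}. Split $\R^d$ into $2N$ sets of equal $p_t$-mass and let $g$ take independent random signs on them. At least $N$ sets contain no atom, so the squared error, averaged over the signs, is at least $N(2N)^{-2}$.
\end{remark}

\begin{remark}[systematic resampling]\label{rem:systematic}
The algorithms in \cite{KSW} use systematic resampling, and the proof of \eqref{eq:KSW} bounds its conditional variance by $1/N$. That bound holds for multinomial, stratified and residual resampling, but can fail for systematic resampling \cite{DCM}. This is why we made it part of the definition of the schemes. Outside situation (U), our proof uses it only to bound $D(\mu_t,\tilde\mu_t)$. There, (a)--(d) hold for any unbiased resampling rule, including the systematic one, with $C\sum_{s=1}^tD(\mu_s,\tilde\mu_s)$ added to the bound. To see this, add the square of this sum to the order that defines negligibility.
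\end{remark}

\begin{remark}[the benchmarks of \cite{KSW}]
The Lorenz--63 and Lorenz--96 vector fields $\varphi$ satisfy $z\cdot\varphi(z)\le C(1+|z|^2)$. Their flow maps grow at most linearly, so with Gaussian $p_0$ the signal is sub-Gaussian. The Lotka--Volterra flow used there, in logarithmic coordinates, conserves $V(u,v)=e^u-u+e^v-v$. Since $|x|\le CV(x)$ and $V(x+\eta)\le Ce^{|\eta|}V(x)$, condition (M) holds. Thus (a) and (b) apply to all three models with $h(x)=x$. For the arctangent, (b) applies with any $J\succ0$, and with $J=0$ subject to the rank condition in (N2).
\end{remark}

We next show that Theorem~\ref{thm:main} cannot be derived from \eqref{eq:KSW}. Averaged over the particles, the quantity that appears there is given by $1+\sigma_t^2=N^{-1}\sum_i\E[(v_t^{(i)}/\rho_t(\ell_t))^2]$.

\begin{proposition}\label{prop:infinite}
Let $h$ be bounded, $K_t=K_t^{\mathsf c}$ and $J=0$. For each of $\IIc$, $\MIc$ and $\MMc$, we have $\sigma_t=\infty$ for all $N$ and $t\ge1$ such that $\Sigma_t$ is almost surely invertible.
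\end{proposition}

\begin{proof}
Given $\cF_{t-1}$, the forecast ensemble has a positive joint density. So $\hat C_t^{xx}\preceq Q/4$ with positive probability, and on this event $\Sigma_t\preceq Q/4$ by Lemma~\ref{lem:gain}(i). Then $\log\check q_t^{(i)}(x)\le-2|x|_Q^2+O(|x|)$ as $|x|\to\infty$. Since $\inf\ell_t>0$, we also have $2\log\check p_t^{(i)}(x)\ge-|x|_Q^2-O(|x|)$. On this event, therefore,
\[
\sum_i\E\big[(v_t^{(i)})^2\mid\hat\cF_t\big]=\sum_i\int\frac{(\check p_t^{(i)})^2}{\check q_t^{(i)}}=\infty .\qedhere
\]
\end{proof}

Part (e) of Theorem~\ref{thm:main} cannot be improved to any fixed algebraic rate.

\begin{proposition}\label{prop:slow}
For every $\beta>0$ and each of $\IIc$, $\MIc$ and $\MIp$, there is a scalar linear--Gaussian model in which, with $K_1=K_1^{\mathsf p}$ and $J=0$, we have $D_1\ge N^{-\beta}$ for all large $N$.
\end{proposition}

\begin{proof}
See Examples~\ref{ex:c} and~\ref{ex:p} in Appendix~\ref{app:counter}.
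\end{proof}

Finally, we return to bounded drift, the case in which \cite{KSW} verify their variance condition, and remove the growth of the constant in time.

\begin{theorem}\label{thm:uniform}
Let $f$ be bounded and $|y_t|\le y_*$ for all $t$. Suppose that \eqref{eq:admissible} and \textup{(N1)} hold with $\kappa$ and $a$ independent of $t$. Then $\IIp$, $\MMp$, $\MMc$ and $\QMM$ satisfy
\[
\max_{0\le t\le T}D_t\le\frac c{\sqrt N},
\]
where $c$ is independent of $N$, $T$ and $p_0$, and depends on the data only through $y_*$. For the last two schemes, $h$ may be any Borel function.
\end{theorem}

\begin{proof}
Let $\Phi_s(\mu)\propto\ell_s\cdot\mu P$ be the exact filter update and $\Phi_{s,t}=\Phi_t\circ\dots\circ\Phi_{s+1}$. Put $\mu_0'=p_0$ and $\mu_s'=\Phi_s(\mu_{s-1})$. Then
\[
\mu_t-p_t=\sum_{s=0}^t\big(\Phi_{s,t}(\mu_s)-\Phi_{s,t}(\mu_s')\big).
\]
Lemmas~\ref{lem:local} and~\ref{lem:stability} give $D_t\le CN^{-1/2}\sum_{s=0}^t(1-\varepsilon)^{t-s}\le C\varepsilon^{-1}N^{-1/2}$.
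\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence rate of the mixture-weighted EnKF is governed by a truncated second moment of its weights. Perturbed observations keep this moment under control for arbitrary observation functions, even when the variance is infinite. Among the current-ensemble schemes, which are the only ones available for nonlinear observations, $\MMc$ alone retains the Monte Carlo rate in general.

Some questions remain. We do not know whether the arbitrarily small loss in the exponent in Theorem~\ref{thm:main}(d) is necessary. We have not bounded the error of systematic resampling, nor treated $J=0$ with a singular limiting gain. The constants from our covering argument grow at least exponentially with $d$, and it would be useful to know whether localization can reduce them.

\appendix

\section{Counterexamples to the Monte Carlo Rate}\label{app:counter}

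Take $d=m=1$, $h(x)=x$, $Q=1$, $y_1=0$, a linear $f$ and a centered Gaussian $p_0$, so that $p_1([0,\infty))=\frac12$. We drop the time index $1$ from the ensembles and weights.

Consider the disjoint events
\[
F_i=\Big\{\tilde x^{(i)}\ge0,\ v^{(i)}\ge4N,\ \sum_{j\ne i}v^{(j)}\le2N\Big\}.
\]
On each of them, $\tilde\mu_1([0,\infty))\ge\frac23$. Given $\hat\cF_1$, the pairs $(\tilde x^{(j)},v^{(j)})$ are independent and $\sum_jv^{(j)}$ has mean at most $N$. The last condition in $F_i$ therefore has conditional probability at least $\frac12$. The particles are exchangeable at time $1$, and unbiased resampling cannot reduce the mean square error. It follows that
\begin{equation}\label{eq:lower}
D_1^2\ge\frac N{72}\,\Prob\big(\tilde x^{(1)}\ge0,\ v^{(1)}\ge4N\big).
\end{equation}
Below we write $\tilde x^{(1)}=m^{(1)}+\sqrt\Sigma\,\zeta$, where $\zeta$ is standard normal and independent of $\hat\cF_1$. We use that $\Prob(u\le\zeta\le u+1)=e^{-(1+o(1))u^2/2}$ as $u\to\infty$.

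\begin{example}[$\IIc$ and $\MIc$]\label{ex:c}
Let $f=0$, so that the two schemes coincide. Then $K=1/(1+R)$, $\Sigma=R/(1+R)^2$, $m^{(1)}=(1-K)\hat x^{(1)}$ and
\[
v^{(1)}=\sqrt\Sigma\exp\Big(\tfrac12\zeta^2-\tfrac12(1+1/R)(\tilde x^{(1)})^2\Big).
\]
If $|\hat x^{(1)}|\le1$ and $u\le\zeta\le u+1$ with $u$ large, then $\tilde x^{(1)}\ge0$ and $\log v^{(1)}\ge\frac R{2(1+R)}u^2-Cu$. So $v^{(1)}\ge4N$ for a suitable $u$ with $u^2=(2+o(1))(1+1/R)\log N$. By \eqref{eq:lower},
\[
D_1^2\ge N^{-1/R-o(1)}.
\]
The exponent tends to zero as $R\to\infty$.
\end{example}

\begin{example}[$\MIp$]\label{ex:p}
Let $f(x)=x$, $p_0=\cN(0,s)$ and $R=s^2$, with $s\ge40$. Put $u^2=\log N/(\frac12-\frac7s)\le4\log N$.

For large $N$, each interval $[k,k+1)$ with integer $0\le k\le3u$ has $p_0$-mass at least $2e^{-5u^2/s}\ge2N^{-1/2}$. By Chebyshev's inequality and a union bound, all these intervals have $\mu_0$-mass at least $e^{-5u^2/s}$, with probability tending to one. In that case $\rho_1\ge C^{-1}e^{-5u^2/s}$ on $[0,3u]$. Also $\hat C^{\mathsf p}\le2s$ with probability tending to one. Then $K\le2/s$ and $\frac12\le\Sigma\le5$, the lower bound coming from Lemma~\ref{lem:gain}(iii).

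Intersect these events with $\{|x_0^{(1)}|\le1\}$ and $\{u\le\zeta\le u+1\}$. For large $N$ we get $\tilde x^{(1)}\in[0,3u]$, where $\ell_1\ge e^{-u^2/s}$, and $q^{(1)}(\tilde x^{(1)})\le e^{-u^2/2}$. Hence
\[
v^{(1)}\ge C^{-1}e^{(1/2-6/s)u^2}=C^{-1}Ne^{u^2/s}\ge4N .
\]
The intersection has probability $N^{-s/(s-14)-o(1)}$, so \eqref{eq:lower} gives $D_1^2\ge N^{-14/(s-14)-o(1)}$. The exponent tends to zero as $s\to\infty$.
\end{example}

\section{Auxiliary Results for the Proof of Theorem~\ref{thm:main}}

Throughout this appendix we assume (I1)--(I3) at time $t-1$. By (I1) and the definition of a $G$-sample,
\begin{equation}\label{eq:forecast}
\E[\one_{\Omega_{t-1}}\hat\mu_t(\psi)]=\E[\one_{\Omega_{t-1}}\rho_t(\psi)]\le C\lambda_t(\psi),\qquad
\E\big[\one_{\Omega_{t-1}}(\hat\mu_t(g)-\rho_t(g))^2\big]\le\frac CN\lambda_t(g^2)
\end{equation}
for $\psi\ge0$ and $g\in\cL_t$. In particular, each $g\in\cL_t$ is $\rho_t$-integrable almost surely on $\Omega_{t-1}$.

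\begin{lemma}[a regular event]\label{lem:event}
There are $a,b>0$ such that, with $A_t=\{x:|x|\le b,\ |y_t-h(x)|_R\le b\}$, the complement of
\[
E_t=\Omega_{t-1}\cap\{\rho_t(A_t)\ge\tfrac12\}\cap\{\hat\mu_t(|x|^2)\le\rho_t(|x|^2)+1\}\cap\{\Sigma_t\succeq aI\}
\]
has negligible probability.
\end{lemma}

\begin{proof}
Choose $b$ with $\pi_t(A_t)\ge\frac34$. The second event is handled by (I2), applied to $P\one_{A_t}$. The third is handled by \eqref{eq:forecast} with $g=|x|^2$. Under (N1) the fourth has probability one.

Otherwise (N2) holds. We claim that $\rho_t(g)\rightsquigarrow\pi_t(g)$ for $g\in\cL_t$. If $f$ is unbounded, this is (I3) for $Pg$. If $f$ is bounded, then $\int P(x,\cdot)^2/P(x',\cdot)=\exp(|f(x)-f(x')|_Q^2)$ is bounded by a constant $\Gamma\ge1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:harnack}
(P|g|)(x)^2\le\Gamma\,(Pg^2)(x')\qquad\text{for all }x,x'.
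\end{equation}
Integrating over $x'\sim\lambda_{t-1}$ shows that $Pg$ is bounded, and the claim follows from (I2).

By \eqref{eq:forecast}, $\hat\mu_t(g)\rightsquigarrow\pi_t(g)$ as well. Apply this to the entries of $x$, $h$, $xh^\top$ and $hh^\top$. We obtain
\[
K_t^{\mathsf c}\rightsquigarrow\bar K:=\operatorname{Cov}_{\pi_t}[x,h]\,(\operatorname{Cov}_{\pi_t}[h]+R)^{-1},
\]
and $\bar K$ has rank $d$. Take for $a$ half the smallest eigenvalue of $\bar KR\bar K^\top$.
\end{proof}

\begin{lemma}[importance sampling error]\label{lem:ISerror}
The quantity $\Delta_t^2=\sup_{|g|\le1}\E[\one_{E_t}\langle X_t(g)\rangle^2]$ is negligible. In cases \textup{(b)}, \textup{(d)} and \textup{(e)}, also $X_t(g)\rightsquigarrow0$ for every $g\in\cL_t$.
\end{lemma}

\begin{proof}
On $E_t$, Lemma~\ref{lem:trunc} gives
\begin{equation}\label{eq:tau}
\E\big[\langle X_t(g)\rangle^2\mid\hat\cF_t\big]\le4G\tau_t(g),\qquad
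\tau_t(g):=\frac1N\sum_{i=1}^N\int\min\Big\{\check p_t^{(i)}|g|,\ \frac{(\check p_t^{(i)}g)^2}{N\check q_t^{(i)}}\Big\}.
\end{equation}
For individual proposals, the lemma is applied to the points $(i,\tilde x_t^{(i)})$. They form a $1$-sample of the density $(i,x)\mapsto q_t^{(i)}(x)$, taken with respect to the uniform law on the indices times Lebesgue measure. Note that $\tau_t(g)\le\tau_t(1)\le1$ if $|g|\le1$.

By \eqref{eq:admissible}, on $E_t$ we have $\det(2\pi\Sigma_t)^{1/2}\le\Lambda_t:=C\rho_t(1+|x|^2)^{d/2}$, where $C\ge1$. The variable $\Lambda_t$ is $\cF_{t-1}$-measurable. If $W\ge1$ and $1+|x|^2\le CW$, then Jensen's inequality and \eqref{eq:forecast} give
\begin{equation}\label{eq:moment}
\E[\one_{\Omega_{t-1}}\Lambda_t\rho_t(W)]\le C\lambda_t(W^{1+d/2}).
\end{equation}

\emph{Case (a).} Inequality \eqref{eq:pweight} and its average over $i$ give $\check p_t^{(i)}\le C\Lambda_t\check q_t^{(i)}$ for both schemes. Thus $\tau_t(1)\le C\Lambda_t/N$. Apply \eqref{eq:moment} with $W=1+|x|^2$.

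\emph{Cases (b)--(d).} Condition on $\cF_{t-1}$ and use Section~\ref{sec:IS} with $\rho=\rho_t$ and $y=y_t$. By \eqref{eq:minor},
\[
\E[\one_{E_t}\tau_t(g)\mid\cF_{t-1}]\le\one_{\Omega_{t-1}\cap\{\rho_t(A_t)\ge1/2\}}\,\Lambda_t\cT(g).
\]
We bound $\cT$ by Theorem~\ref{thm:static} and then apply \eqref{eq:moment}.
\begin{itemize}
\item In (b), use part (iii) and $W=(1+|x|+|g|)^s$. This gives $\E[\one_{E_t}\tau_t(g)]=O(N^{-1})$ for each $g\in\cL_t$, which proves both assertions.
\item In (c), the signal is sub-Gaussian. Use part (ii) and $W=e^{\alpha|x|^2}$, with $\alpha$ so small that $\lambda_t(W^{1+d/2})<\infty$.
\item In (d), use part (i) and $W=1+|x|^s$, with $s$ large. This gives $\Delta_t^2=O(N^{-\theta'})$ for every $\theta'<1$.
\end{itemize}

\emph{Case (e).} Fix $M\ge1$. On $E_t\cap\{\rho_t(|x|^2)\le M\}$ we have $aI\preceq\Sigma_t\preceq C_MI$, and hence $\|K_t\|\le C_M$. Call an index $i$ \emph{tame} if $|\hat x_t^{(i)}|+|h(\hat x_t^{(i)})|\le M$ for the $\mathsf c$-schemes, or if $|f(x_{t-1}^{(i)})|\le M$ for $\MIp$. For tame $i$ we have $|m_t^{(i)}|\le C_M$, so $q_t^{(i)}\ge1/C_M$ on $\{|x|\le M\}$. All targets are bounded by $\det(2\pi Q)^{-1/2}$ and have mass at most one. Therefore
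\[
\tau_t(1)\le C_M/N+\rho_t(|x|>M)+N^{-1}\#\{i:i\text{ is not tame}\}.
\]
By (I1) and \eqref{eq:forecast}, the expectations of the last two terms on $\Omega_{t-1}$ tend to zero as $M\to\infty$, uniformly in $N$. So does $\Prob(\Omega_{t-1},\ \rho_t(|x|^2)>M)$. Letting $N\to\infty$ and then $M\to\infty$ gives $\Delta_t\to0$.

\emph{Unbounded test functions in (d) and (e).} Split $g\in\cL_t$ according to whether $|g|\le M$ or not. For $0<\eta\le1\le M$, Markov's inequality and \eqref{eq:forecast} give
\[
\Prob(E_t,\ |X_t(g)|>\eta)\le\frac{4M^2}{\eta^2}\Delta_t^2+\frac C\eta\lambda_t\big(|g|\one_{\{|g|>M\}}\big).
\]
In (e), let $N\to\infty$ and then $M\to\infty$. In (d), take $M=N^{(1-\theta)/4}$ and $\theta'=(1+\theta)/2$. The first term is then $O(N^{-\theta})$, and the second decays faster than any power of $N$.
\end{proof}

\section{Auxiliary Results for the Proof of Theorem~\ref{thm:uniform}}

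We work under the hypotheses of Theorem~\ref{thm:uniform}, and all constants have the uniformity stated there. Let $A_t$ be as in Lemma~\ref{lem:event}. By \eqref{eq:harnack}, $P(x,A_t^c)^2\le\Gamma P(0,A_t^c)$. The right side tends to zero as $b\to\infty$, uniformly over $|y_t|\le y_*$. We can thus fix $b$ such that
\begin{equation}\label{eq:mass}
P(x,A_t)\ge\tfrac12,\qquad P\ell_t(x)\ge z:=\tfrac12e^{-b^2/2}\qquad\text{for all }x\text{ and }t.
\end{equation}

\begin{lemma}[local error]\label{lem:local}
We have $D(\mu_t,\mu_t')\le C/\sqrt N$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For $t=0$ this is the definition of a $G$-sample. For $t\ge1$, condition on $\cF_{t-1}$. The mixture $\rho_t$ has bounded centers, so $\rho_t(e^{\alpha|x|^2})\le C$ for a fixed small $\alpha>0$. Also $\rho_t(A_t)\ge\frac12$ by \eqref{eq:mass}. The event $\hat\mu_t(|x|^2)\le\rho_t(|x|^2)+1$ fails with conditional probability at most $C/N$, and on this event $\det\Sigma_t\le C$.

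Combine \eqref{eq:tau} with \eqref{eq:pweight} for the $\mathsf p$-schemes, and with \eqref{eq:minor} and Theorem~\ref{thm:static}(ii) for the other two. This gives $\E[\langle X_t(g)\rangle^2\mid\cF_{t-1}]\le C/N$ for $|g|\le1$. Since $\rho_t(\ell_t)\ge z$, inequality \eqref{eq:ratio} yields $D(\tilde\mu_t,\mu_t')\le C/\sqrt N$. Resampling adds at most $\sqrt{G/N}$.
\end{proof}

\begin{lemma}[stability]\label{lem:stability}
There are $C$ and $\varepsilon\in(0,1)$ such that $D(\Phi_{s,t}(\mu),\Phi_{s,t}(\mu'))\le C(1-\varepsilon)^{t-s}D(\mu,\mu')$ for all $s\le t$ and all random probability measures $\mu,\mu'$.
\end{lemma}

\begin{proof}
Let $|g|\le1$. Define $\beta_t=1$, $g_t=g$ and, going backwards,
\[
\beta_{s-1}=P(\ell_s\beta_s),\qquad g_{s-1}=P(\ell_s\beta_sg_s)/\beta_{s-1}.
\]
Then $\Phi_{s,t}(\mu)(g)=\mu(\beta_sg_s)/\mu(\beta_s)$.

We show by backward induction that $\sup\beta_s/\inf\beta_s\le\omega:=\Gamma/z$. This is clear for $s=t$. If it holds at $s$, then $u=\ell_s\beta_s/\sup\beta_s$ satisfies $0\le u\le1$ and $Pu\ge z/\omega$. By \eqref{eq:harnack},
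\[
\frac{\beta_{s-1}(x)}{\beta_{s-1}(x')}=\frac{Pu(x)}{Pu(x')}\le\Big(\frac\Gamma{Pu(x')}\Big)^{1/2}\le\omega .
\]

Next, $g_{s-1}=M_sg_s$ for the Markov kernel $M_s(x,A)=P(u\one_A)(x)/Pu(x)$. Using \eqref{eq:harnack} again,
\[
M_s(x',A)\ge P(u\one_A)(x')\ge\frac{P(u\one_A)(x)^2}\Gamma\ge\varepsilon M_s(x,A)^2,\qquad\varepsilon:=\frac{z^2}{\omega^2\Gamma}\le\frac14 .
\]
Hence $M_s(x,A)-M_s(x',A)\le\max_{0\le v\le1}(v-\varepsilon v^2)=1-\varepsilon$. So $M_s$ contracts oscillations by the factor $1-\varepsilon$, and $g_s$ differs from a constant by at most $(1-\varepsilon)^{t-s}$.

Subtract this constant from $g_s$, divide by $(1-\varepsilon)^{t-s}$, and scale $\beta_s$ to have supremum one. Inequality \eqref{eq:ratio}, with $\nu=\beta_s\mu$ and $\nu'=\beta_s\mu'$, then proves the claim with $C=4\omega$.
\end{proof}

\end{document}
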